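# The Limits of Privacy Amplification via Compression: Optimal Trade-offs for Pure Differential Privacy and for Mean Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

With a trusted server, secretly randomized compression amplifies $(\varepsilon,\delta)$-differential privacy (DP). Chen, Song, Özgür and Kairouz used this to shorten the messages of $n$ clients in $d$-dimensional mean estimation by a factor of about $\Lambda=d/(n\varepsilon^2)$, with almost no loss of accuracy. We ask whether the savings survive when $\delta=0$. We study product distributions on $\{-1,1\}^d$, for which pure and approximate DP are essentially equally accurate without compression.

For $d\log d/\varepsilon\lesssim n\le d/\varepsilon^2$, messages of at most $b$ bits and independent secret seeds, we determine the optimal $\ell_2^2$ error under $\varepsilon$-DP up to absolute constants:
$$\Theta\left(\frac{d^2}{n^2\varepsilon^2}\Big(1+\frac{d}{L(b+L)}\Big)\right),\qquad L=1+\ln\Lambda .$$
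The free compression ratio therefore drops from $\Lambda$ to its logarithm, unless $\varepsilon$ is exponentially small. Even arbitrarily correlated secret seeds cannot raise it above $O(\sqrt\Lambda)$. The optimal scheme rests on an amplification lemma for an exponential mechanism with compressed scores.

We also determine, up to logarithmic factors, the sample complexity of testing whether the mean is zero. Here neither $\delta>0$ nor secret seeds help: compression to $b$ bits acts on the privacy cost as if $\varepsilon$ were replaced by $\varepsilon\sqrt{b/d}$.

## 1 Introduction

In federated learning and analytics, clients send short messages to a server, which publishes an estimate of the mean of their data. In the central model of DP the server is trusted, and only the published estimate must be private.

Chen, Song, Özgür and Kairouz [1] showed that the communication and privacy constraints hardly interact in this model. In their coordinate subsampled Gaussian mechanism (CSGM), each client reports a secret random subset of its coordinates. The secrecy of the subset compensates for the larger weight of each reported coordinate. Up to logarithms, the resulting error is the error of compression alone plus the error of privacy alone.

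Their analysis composes many Gaussian mechanisms, so it needs $\delta>0$. *Does compression remain free when $\delta=0$?*

For worst-case data in $\{-1,1\}^d$ the question is degenerate. Pure DP already forces error $d^3/(n\varepsilon)^2$ [9]. Subsampling $b$ coordinates and rescaling by $d/b$ preserves the $\ell_1$ sensitivity, so Laplace noise attains this privacy cost without any amplification.

The question has content for product distributions, the kind of data used in the experiments of [1]. There the privacy cost is about $d^2/(n\varepsilon)^2$ under both pure and approximate DP [5, 6, 7], and the communication cost is $d^2/(nb)$ [8]. If the costs added, $n\varepsilon^2=d/\Lambda$ bits would suffice under pure DP too.

They do not add. A pure DP estimator reaches the optimal rate only by limiting the influence of outlying records in every direction. In a typical direction, a short message reveals only low-degree moments of its sender's distribution. Outliers can therefore hide by matching these moments. Conversely, secret seeds let the server use polynomials of exactly the degree that this obstruction permits.

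**Our contributions.**

- We determine the optimal error of $b$-bit mean estimation under pure DP with independent secret seeds, including its logarithmic factors (Theorems 4.3 and 4.4). Compression separates pure from approximate DP by a polynomial factor.
- We show that a polynomial separation persists for arbitrarily correlated secret seeds (Theorem 4.6).
- We determine, up to logarithms, the three-way trade-off for mean testing, for all $0\le\delta\le\varepsilon$ and all seed distributions (Theorem 5.1).

For example, take $\varepsilon=d^{-2}$, $n=d^4$ and $b=\Theta(\log d)$. Either constraint alone allows error $O(d^{-2})$. Both together allow error $\tilde O(d^{-2})$ if $\delta$ is inverse polynomial. If $\delta=0$, the optimal error is $\Theta(d^{-1}/\log^2d)$.

| Privacy | $\ell_2^2$ error with $b$ bits | Bits for error of order $\frac{d^2}{n^2\varepsilon^2}$ |
|---|---|---|
| None [8] | $\Theta\big(\frac{d^2}{nb}\big)$ | $\Theta(\lceil d/\Lambda\rceil)$ |
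| $(\varepsilon,\delta)$-DP [1] | $\tilde O\big(\frac{d^2}{nb}+\frac{d^2}{n^2\varepsilon^2}\big)$ | $\lceil d/\Lambda\rceil$, up to logarithms |
| $\varepsilon$-DP, independent seeds (Theorems 4.3, 4.4) | $\Theta\big(\frac{d^2}{n^2\varepsilon^2}\big(1+\frac d{L(b+L)}\big)\big)$ | $\Theta(d/L)$ |
| $\varepsilon$-DP, arbitrary seeds (Theorem 4.6) | $\Omega\big(\frac{d^2}{n^2\varepsilon^2}\cdot\frac d{b\sqrt\Lambda}\big)$ | $\Omega(d/\sqrt\Lambda)$ |

*Table 1: Mean estimation for product distributions in regime (1) below. The entry $\Theta(d/L)$ assumes $L=o(\sqrt d)$.*

**Notation.** We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $\circ$ for the coordinatewise product. The map $\mathrm{clip}$ is the projection onto $[-1,1]$. Constants in $O,\Omega,\Theta$ are absolute, and a tilde hides polylogarithmic factors.

## 2 Problem Formulation

Client $i\in[n]$ holds $x_i\in\{-1,1\}^d$ and shares a secret seed $R_i$ with the server. There is also public randomness $W$. The seeds, $W$ and the data are independent of one another.

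The client sends one message $Y_i=\mathsf{enc}_i(x_i,R_i,W)$ from an alphabet of size at most $2^b$, where $1\le b\le d$. The server computes its output from $(Y^n,R^n,W)$ and its own coins.

**Definition 2.1 (Differential privacy).** A scheme is $(\varepsilon,\delta)$-DP if, for every value $w$, all datasets $x^n,x'^n$ differing in one record, and every set $E$ of outputs,
$$\Pr\{E\mid x^n,W=w\}\le e^\varepsilon\Pr\{E\mid x'^n,W=w\}+\delta .$$
The probabilities are over the seeds and the server's coins. We write $\varepsilon$-DP when $\delta=0$.

A scheme has *independent seeds* if $R_1,\dots,R_n$ are independent. This is how CSGM uses randomness. The class includes schemes with private client coins, since the server may ignore part of $R_i$. It also includes multi-message shuffling schemes with $b$ bits per client in total, since the server can simulate the shuffler. A scheme with *arbitrary seeds* may use any joint law for $R^n$.

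**Distributed mean estimation.** For $\theta\in[-1,1]^d$, let $P_\theta$ be the product distribution on $\{-1,1\}^d$ with mean $\theta$. The error of a scheme with output $\hat\theta$ is $\sup_\theta\mathbb E\|\hat\theta-\theta\|^2$, where $X^n\sim P_\theta^{\otimes n}$. Privacy is still required for all datasets. For a large absolute constant $C_0$, we work in the regime
$$d\ge25,\qquad \varepsilon\le1,\qquad \frac{C_0\,d\ln d}{\varepsilon}\le n\le\frac d{\varepsilon^2}.\tag{1}$$
The lower limit on $n$ is within a logarithm of what any nontrivial pure DP estimate needs. The upper limit says that $n\varepsilon^2\le d$, which is the range where [1] saves communication. We put
$$\Lambda=\frac d{n\varepsilon^2}\ge1,\qquad L=1+\ln\Lambda,\qquad K=\sqrt{\min\{d,\,L(b+L)\}} .$$

**Distributed mean testing.** The server must accept when $\theta=0$ and reject when $\|\theta\|\ge\alpha$, in each case with probability at least $2/3$. The sample complexity is the least $n$ for which this is possible.

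## 3 Related Works

**Compression with central DP.** The guarantees of [1] have been improved and extended through sharper accounting [2], exact channel simulation [3] and block subsampling [4]. For mean estimation these works emulate additive Gaussian noise. Under pure DP, data-independent additive noise cannot beat the worst-case rate. To our knowledge, the best previous lower bound for our problem was the larger of the two separate costs.

**Private estimation and testing.** Pure DP estimation of product distributions was solved up to logarithms by hypothesis selection [5], and later in polynomial time [6]. Running such an estimator on $d/b$ blocks of coordinates with disjoint groups of clients gives error $\tilde O(d^3/(bn^2\varepsilon^2))$. Our results show that this baseline can be improved, but only logarithmically. Mean testing has been studied under central DP [10, 11] and, separately, under communication constraints [12, 13].

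**Techniques.** Our decoder is an exponential mechanism [14] with a minimum-distance score, in the spirit of [5]. Our encoder uses U-statistics and the random Maclaurin features of [15].

The lower bounds combine several known tools:

- packing arguments [9];
- the duality between polynomial approximation and moment matching [18];
- hidden-direction constructions [16], which were analyzed under communication constraints in [17].

It is known that private estimators are robust [19] and that short messages magnify manipulation [20]. The first implication needs a very small failure probability. We work with mean squared error, so we must transfer exponentially unlikely events between distributions.

## 4 Distributed Mean Estimation

In this section we give an $\varepsilon$-DP scheme with error $O(d^3/(n^2\varepsilon^2K^2))$ and show that it is optimal.

To check a candidate mean $v$ in a direction $u$, the server would like to average a bounded, increasing function of $\langle u,x_i-v\rangle$. The bound on the function controls privacy, and its slope at zero controls accuracy. The clients do not know $(u,v)$. However, one message can serve all pairs if the function is a polynomial.

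**Lemma 4.1 (Polynomial sketch).** For all integers $D,b\ge1$ there is a seeded $b$-bit encoder with the following property. Let $\|u\|\le1$, and let $p$ be a polynomial of degree at most $D$ with $|p|\le1$ on $[-3,3]$. From the message and the seed, the server can compute $\hat p$ such that, for every $x\in\{-1,1\}^d$,
$$\mathbb E\hat p=p\big(\langle u,x\rangle/\sqrt d\big),\qquad \mathbb E\hat p^2\le\exp\big(15\min\{D,D^2/b\}\big).$$

These estimates can be much larger than the values they estimate, so calibrating to their range would be wasteful. With secret seeds, only their first two moments matter.

**Lemma 4.2 (Amplification under pure DP).** There is an absolute constant $C$ with the following property. Let $\mathcal U,\mathcal V$ be finite sets. Let $A_i:\mathcal U\times\mathcal V\to[-1,1]$ be a function of $(x_i,R_i)$, with independent seeds $R_i$. Suppose that $\gamma\le1/C$ and that, for all $i,x_i,u,v$,
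$$|\mathbb EA_i(u,v)|\le\gamma,\qquad \mathbb EA_i(u,v)^2\le\gamma .$$
Then releasing $v$ with probability proportional to $1/S(v)$, where
$$S(v)=\sum_{u\in\mathcal U}\exp\Big(\sum_{i=1}^nA_i(u,v)\Big),$$
is $C\gamma$-DP.

Let $k$ be the largest odd integer not exceeding $\max\{1,K/50\}$, so that $K/150\le k\le\sqrt d$. With $\mathsf C_k$ the Chebyshev polynomial of the first kind, define
$$\psi(z)=\frac1k\int_0^z\Big(\frac{\mathsf C_k(t/4)}{t/4}\Big)^2dt,\qquad \psi_{u,v}(x)=\psi\Big(\frac{\langle u,x-v\rangle}{\sqrt d}\Big).$$
This is an odd polynomial of degree $2k-1$. We check in Appendix A that
$$|\psi|\le8\ \text{ and }\ 0\le\psi'\le k\ \text{ on }[-4,4],\qquad \psi'\ge0.4k\ \text{ on }[-4/k,4/k].\tag{2}$$

> **Algorithm 1: Sketched Exponential Mechanism**
>
> **Parameters:** $\lambda=c_1\varepsilon$ for a small absolute constant $c_1$, and $\beta=d^{3/2}/(n\lambda k)$. Let $\mathcal V$ be a maximal $\beta$-separated subset of $[-1,1]^d$, and let $\mathcal U=\{u\in(2\sqrt d)^{-1}\mathbb Z^d:\|u\|\le1\}$.
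>
> 1. Each client applies the encoder of Lemma 4.1, with $D=2k$ and its own seed.
> 2. For all $i,u,v$, the server computes an unbiased estimate $\hat\psi_i(u,v)$ of $\psi_{u,v}(x_i)$. It does so by applying Lemma 4.1 to $p(\rho)=\psi(\rho-\langle u,v\rangle/\sqrt d)/8$ and multiplying by $8$.
> 3. It sets $a_i(u,v)=\lambda\big(\hat\psi_i(u,v)-\mathbb E_{P_v}\psi_{u,v}\big)$ and $A_i=\mathrm{clip}(a_i)$.
> 4. It returns $\hat\theta=v\in\mathcal V$ with probability proportional to $1/S(v)$.

**Theorem 4.3 (Upper bound).** In regime (1), Algorithm 1 uses $b$ bits per client and independent seeds, is $\varepsilon$-DP, and has error
$$O\Big(\frac{d^3}{n^2\varepsilon^2K^2}\Big)=O\left(\frac{d^2}{n^2\varepsilon^2}\Big(1+\frac d{L(b+L)}\Big)\right).$$

The clients run in polynomial time. The decoder takes exponential time, and we do not claim that it is unbiased.

### 4.1 Lower bounds

**Theorem 4.4 (Lower bound).** In regime (1), every $b$-bit $\varepsilon$-DP scheme with independent seeds has error $\Omega\big(d^3/(n^2\varepsilon^2K^2)\big)$.

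The proof compares $P_0$ with $P_{s\sigma}$ for a random sign vector $\sigma$. We replace a fraction of order $d/(n\varepsilon)$ of each population by outliers along $\sigma$, so that about $L$ moments agree. Privacy limits the effect of the replacements, and hypercontractivity limits the effect of the unmatched moments. An accurate scheme run on $P_0$ would then have to output exponentially many different answers, each with too large a probability.

**Corollary 4.5.** In regime (1) with $L=o(\sqrt d)$, $\Theta(d/L)$ bits per client are necessary and sufficient for an $\varepsilon$-DP scheme with independent seeds to attain error $O(d^2/(n^2\varepsilon^2))$.

Independence of the seeds enters Theorem 4.4 through the tensorization of $\chi^2$-divergence. Without it we obtain a weaker bound, which still rules out additivity by a polynomial factor.

**Theorem 4.6 (Arbitrary seeds).** In regime (1), every $b$-bit $\varepsilon$-DP scheme with arbitrary seeds has error $\Omega\big(d^3/(n^2\varepsilon^2b\sqrt\Lambda)\big)$. In particular, error $O(d^2/(n^2\varepsilon^2))$ requires $b=\Omega(\sqrt{d\cdot n\varepsilon^2})$.

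We do not know whether correlated seeds can actually beat Theorem 4.3.

**Remark 4.7 (Maximum and average length).** As in the problem formulation of [1], $b$ bounds the length of every message. This matters. If only the average length were bounded, the server could secretly select $n/\Lambda$ clients, collect their full records, and use ordinary amplification by subsampling. For CSGM the distinction is minor, because its message lengths are binomial and concentrate. Thus, in regime (1), subsampling clients and subsampling coordinates are interchangeable up to logarithms under approximate DP. Under pure DP, no compression of individual records can replace the subsampling of clients.

## 5 Distributed Mean Testing

For estimation, allowing $\delta>0$ removes the interaction between the two constraints. For testing it does not.

**Theorem 5.1.** Let $0<\alpha\le1/16$, $0<\varepsilon\le1/2$, $0\le\delta\le\varepsilon$ and $1\le b\le d$. The sample complexity of $b$-bit $(\varepsilon,\delta)$-DP mean testing is
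$$\tilde\Theta\left(\frac d{\sqrt b\,\alpha^2}+\frac{d^{2/3}}{b^{1/3}\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt d}{\sqrt b\,\alpha\varepsilon}\right).\tag{3}$$
The lower bound holds for arbitrary seeds. The upper bound has $\delta=0$ and needs no secret seeds.

Without compression, Narayanan [10, Theorems 1.5, 1.6 and 1.9] proved that the sample complexity is
$$\tilde\Theta\left(\frac{\sqrt d}{\alpha^2}+\frac{d^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac1{\alpha\varepsilon}\right),\tag{4}$$
and that it is attained under pure DP. His statement uses the total variation distance to $P_0$, which is $\Theta(\min\{1,\|\theta\|\})$; see [11].

The privacy terms of (3) are those of (4) with $\varepsilon\sqrt{b/d}$ in place of $\varepsilon$. For small $\varepsilon$, the joint cost therefore exceeds both separate costs by a factor $\tilde\Omega(\sqrt{d/b})$. The upper bound combines (4) with random projection, in the manner of [12]. The new part is the lower bound, which shows that secrecy in the compression gains at most logarithmic factors.

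## Appendix A: Proof of Theorem 4.3

### A.1 Proof of Lemma 4.1

**Taylor coefficients.** The function $p(3\cos\phi)$ is a trigonometric polynomial of degree at most $D$, bounded by $1$ on the real line. Hence its modulus is at most $e^{D|\operatorname{Im}\phi|}$ for complex $\phi$. On the disc $|z|\le2$, the derivative of $\arccos(z/3)$ has modulus at most $1$. So $|p(z)|\le e^{D|z-\rho|}$ whenever $\rho\in[-1,1]$ and $|z-\rho|\le1$. Cauchy's estimate on a circle of radius $l/D$ gives
$$\frac{|p^{(l)}(\rho)|}{l!}\le\Big(\frac{eD}l\Big)^l,\qquad 1\le l\le D.\tag{5}$$

**Basic estimates.** The seed contains independent vectors $g_1,g_2,\ldots\sim N(0,I_d)$. Put $\rho=\langle u,x\rangle/\sqrt d$ and
$$\zeta_t=\sqrt{\pi/2}\,\langle g_t,u\rangle\operatorname{sign}\langle g_t,x\rangle .$$
Since $\|x\|=\sqrt d$, the $\zeta_t$ are i.i.d. with mean $\rho$ and second moment at most $2$. Write $p(z)=\sum_lp_lz^l$.

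**Case $D\le b$.** The client sends $\operatorname{sign}\langle g_t,x\rangle$ for $t\in[b]$. Let $U_l(\zeta)$ be the average of $\prod_{t\in I}\zeta_t$ over the $l$-subsets $I\subseteq[b]$. Then $\hat p=\sum_lp_lU_l(\zeta)$ is unbiased. Expanding each product around $\rho$ gives
$$\hat p=\sum_l\frac{p^{(l)}(\rho)}{l!}\,U_l(\zeta-\rho).$$
The terms are orthogonal, and $\mathbb EU_l(\zeta-\rho)^2\le2^l/\binom bl\le(2l/b)^l$. By (5) and $l^l\ge l!$,
$$\mathbb E\hat p^2\le1+\sum_{l\ge1}\Big(\frac{2e^2D^2}{lb}\Big)^l\le e^{15D^2/b}.$$

**Case $D>b$.** The seed also contains a uniform $l\in\{0,\dots,D\}$. The client sends the single bit $\prod_{t\le l}\operatorname{sign}\langle g_t,x\rangle$. The server can then compute the unbiased estimate $\hat p=(D+1)p_l\prod_{t\le l}\zeta_t$. By (5) at $0$,
$$\mathbb E\hat p^2\le(D+1)\sum_l\frac{(\sqrt2eD)^{2l}}{(l!)^2}\le(D+1)e^{2\sqrt2eD}\le e^{15D}.\qquad\square$$

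### A.2 Proof of Lemma 4.2

Fix $i$ and condition on all the other seeds. Let $\pi$ be the output distribution obtained by setting $A_i=0$. Let $G_v$ be the distribution on $\mathcal U$ proportional to $\exp(\sum_{i'\ne i}A_{i'}(u,v))$. Neither depends on $(x_i,R_i)$. Given $R_i$, the probability of the output $v$ is
$$\pi(v)\cdot\frac{Z(v)^{-1}}{\sum_{v'}\pi(v')Z(v')^{-1}},\qquad Z(v)=\sum_uG_v(u)e^{A_i(u,v)}.\tag{6}$$

Call a function $Z$ of $R_i$ *tame* if it lies between two positive absolute constants, $|\mathbb EZ-1|=O(\gamma)$, and $\mathbb E(Z-1)^2=O(\gamma)$.

Each $e^{A_i(u,v)}$ is tame, because $|e^a-1-a|\le a^2$ for $|a|\le1$. Fixed convex combinations preserve tameness with the same constants. Reciprocals and products of two variables preserve it with larger absolute constants. This follows from Cauchy–Schwarz and the identities
$$Z^{-1}-1=-(Z-1)+\frac{(Z-1)^2}Z,\qquad ZZ'-1=(Z-1)+(Z'-1)+(Z-1)(Z'-1).$$

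The fraction in (6) is built from five layers of these operations. Its mean is therefore $1+O(\gamma)$, uniformly in $x_i$ and $v$. For small $\gamma$, the probabilities of $v$ under any two values of $x_i$ are thus within a factor $e^{O(\gamma)}$. Averaging over the other seeds proves the lemma. $\square$

### A.3 Properties of $\psi$

For odd $k$ and $|z|\le1$,
$$|\mathsf C_k(z)|=|\sin(k\arcsin z)|\le\min\{1,k|z|\}.$$
Hence $0\le\psi'(t)\le\min\{k,16/(kt^2)\}$ on $[-4,4]$, and integration gives $|\psi|\le8$. If $|z|\le1/k$, then $k|\arcsin z|\le\pi/2$, so $|\mathsf C_k(z)|\ge2k|z|/\pi$. This proves (2).

Define $\Delta(u,v)=\mathbb E_{P_\theta}\psi_{u,v}-\mathbb E_{P_v}\psi_{u,v}$.

**Lemma A.1.** For all $u\in\mathcal U$ we have $|\Delta(u,v)|\le k\|\theta-v\|/\sqrt d$. For every $v$, some $u_v\in\mathcal U$ satisfies
$$\Delta(u_v,v)\ge\tfrac1{20}\min\{1,k\|\theta-v\|/\sqrt d\}.$$

*Proof.* Assume $v\ne\theta$ and let $\theta_t=v+t(\theta-v)$. Expectations under $P_\theta$ are multilinear in $\theta$, so
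$$\frac{\mathrm d}{\mathrm dt}\mathbb E_{P_{\theta_t}}\psi_{u,v}=\sum_j\frac{(\theta_j-v_j)u_j}{\sqrt d}\,\mathbb E\psi'(Z_j).\tag{7}$$
Here $Z_j=\langle u,X^{(j)}-v\rangle/\sqrt d\in[-2,2]$, and $X^{(j)}$ is $X\sim P_{\theta_t}$ with its $j$th coordinate replaced by a uniform point of $[-1,1]$. The first claim follows from (2) and Cauchy–Schwarz.

For the second claim, obtain $u=u_v$ by rounding each coordinate of $(\theta-v)/\|\theta-v\|$ toward zero. Every term of (7) is then nonnegative, and $\langle u,\theta-v\rangle\ge\|\theta-v\|/2$. Also
$$\sqrt d\,|Z_j|\le|\langle u,X-\theta_t\rangle|+t\|\theta-v\|+2 .$$
By Chebyshev's inequality, the first term is at most $3/2$ with probability at least $1/2$. Suppose that $t\|\theta-v\|\le\sqrt d/(2k)$. Since $k\le\sqrt d$, we get $|Z_j|\le4/k$ with probability at least $1/2$, and so $\mathbb E\psi'(Z_j)\ge0.2k$. Integrating (7) over these $t\in[0,1]$ proves the claim. $\square$

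### A.4 Privacy

If $k=1$, the bound in Lemma 4.1 is at most $e^{30}$. Otherwise $D\le\sqrt{L(b+L)}/25$. Then $D^2/b\le2L/625$ if $L\le b$, and $D\le\sqrt2L/25$ if $L>b$. In both cases the bound is at most $e^L=e\Lambda$.

Hence $\mathbb Ea_i(u,v)^2\le C_1\lambda^2\Lambda$ for every $x_i$, with an absolute constant $C_1\ge1$. Take $c_1\le1/C_1$. Since $\lambda^2\Lambda=c_1^2d/n$ and $d/n\le\varepsilon$,
$$\mathbb Ea_i^2\le\min\{\lambda,d/n\}.\tag{8}$$
Clipping satisfies $|A_i-a_i|\le a_i^2$ and $A_i^2\le a_i^2$. Moreover $|\mathbb Ea_i|\le16\lambda$ by (2). So Lemma 4.2 applies with $\gamma=17\lambda$, and the scheme is $\varepsilon$-DP if $c_1$ is small enough.

### A.5 Accuracy

Expectations now include the data $X_i\sim P_\theta$. We have $\mathbb Ea_i(u,v)=\lambda\Delta(u,v)$, so (8) gives
$$\mathbb Ee^{\pm A_i(u,v)}\le1\pm\mathbb EA_i+\mathbb EA_i^2\le\exp\big(\pm\lambda\Delta(u,v)+2d/n\big).$$
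The grid cubes centered at the points of $\mathcal U$ lie in a ball of radius $5/4$. Comparing volumes gives $|\mathcal U|\le(2.5\sqrt{2\pi e})^d\le e^{3d}$.

Choose $v_0\in\mathcal V$ with $\|\theta-v_0\|\le\beta$. By independence, Lemma A.1 and the identity $n\lambda k\beta/\sqrt d=d$,
$$\mathbb ES(v_0)\le e^{6d},\qquad \mathbb E\frac1{S(v)}\le\mathbb Ee^{-\sum_iA_i(u_v,v)}\le\exp\Big(2d-\frac1{20}\min\Big\{n\lambda,\frac{d\|\theta-v\|}\beta\Big\}\Big).$$
Given the messages and seeds, $v$ is returned with probability at most $\min\{1,S(v_0)/S(v)\}\le\sqrt{S(v_0)/S(v)}$. By Cauchy–Schwarz,
$$\Pr\{\hat\theta=v\}\le\exp\Big(4d-\frac1{40}\min\Big\{n\lambda,\frac{d\|\theta-v\|}\beta\Big\}\Big).$$
At most $(2t+1)^d$ points of $\mathcal V$ lie within distance $t\beta$ of $\theta$. For every integer $t_0\ge1$, therefore,
$$\mathbb E\|\hat\theta-\theta\|^2\le t_0^2\beta^2+\beta^2\sum_{t\ge t_0}(t+1)^2\big[(2t+3)e^{4-t/40}\big]^d+4d\,|\mathcal V|\,e^{4d-n\lambda/40}.$$

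For a large absolute $t_0$, each bracket is at most $1$ and the series is $O(1)$. Since $2\sqrt d/\beta\le2n\lambda$, the last term is at most $\beta^2(4n\lambda+1)^{d+2}e^{4d-n\lambda/40}$. This is at most $\beta^2$, because $n\lambda\ge c_1C_0d\ln d$ and $C_0$ is large. The error is thus $O(\beta^2)=O(d^3/(n^2\varepsilon^2K^2))$. $\square$

## Appendix B: Proof of Theorems 4.4 and 4.6

### B.1 Short messages and low-degree polynomials

Let $\sigma$ be uniform on $\{-1,1\}^d$. Consider a channel with at most $2^b$ outputs, and let $h_y(x)$ be the probability of output $y$ on input $x$. Put $p_y=\mathbb E_{P_0}h_y$, and discard outputs with $p_y=0$, which never occur. If $h_y^{=l}$ is the degree-$l$ part of the Fourier expansion of $h_y$, then
$$H_y(\rho,\sigma):=\mathbb E_{P_{\rho\sigma}}h_y=\sum_l\rho^lh_y^{=l}(\sigma).$$
Define $\Gamma_l=\sum_y\mathbb E_\sigma[h_y^{=l}(\sigma)^2]/p_y$. For integers $m\ge1$, let
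$$r_m=\sqrt{\frac m{2(b+m)}} .$$

**Lemma B.1.** We have $\sum_lr_m^{2l}\Gamma_l\le2^m$.

*Proof.* Write $r=r_m$. The Bonami–Beckner inequality [21] states that $\mathbb E_\sigma H_y(r,\sigma)^2\le(\mathbb E_{P_0}h_y^{1+r^2})^{2/(1+r^2)}$. Since $0\le h_y\le1$, this is at most $p_y^{2/(1+r^2)}\le p_y^{2-2r^2}$. By orthogonality and concavity,
$$\sum_lr^{2l}\Gamma_l\le\sum_yp_y^{1-2r^2}\le2^{2r^2b}\le2^m.\qquad\square$$

For a probability measure $\nu$ on $[-1,1]$, let $Q_{\nu,\sigma}=\int P_{\rho\sigma}\,\nu(d\rho)$. Let $q_{\nu,\sigma}$ be the resulting law of the channel output. If $\nu_0(\{0\})\ge1/2$, then $q_{\nu_0,\sigma}(y)\ge p_y/2$. Orthogonality and Lemma B.1 then give
$$\mathbb E_\sigma\chi^2(q_{\nu_1,\sigma}\,\|\,q_{\nu_0,\sigma})\le2^{m+1}\sup_{l\ge0}\Big(r_m^{-l}\int\rho^l\,d(\nu_1-\nu_0)\Big)^2.\tag{9}$$

We also use Bernstein's inequality in the following form. For a polynomial $p$ of degree at most $m$,
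$$|p'(z)|\le\frac{2m}T\max_{[-T,T]}|p|\qquad\text{for }|z|\le T/2.\tag{10}$$

**Lemma B.2.** Let $0<\eta\le1/2$, $0<T\le1$ and $s=\eta T/m$. There are probability measures $\nu_0,\nu_1$ on $[-T,T]$ such that:

- $\nu_0(\{0\})\ge1-\eta$ and $\nu_1(\{s\})\ge1-\eta$;
- their moments agree up to order $m$;
- their $l$th moments differ by at most $3\eta T^l$ for $l>m$.

*Proof.* By (10), the functional $p\mapsto p(s)-p(0)$ has norm at most $2\eta$ on polynomials of degree at most $m$, with the supremum norm on $[-T,T]$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\xi=\xi^+-\xi^-$ of total variation at most $2\eta$. Taking $p=1$ shows that $\xi^+$ and $\xi^-$ have the same mass $\eta'\le\eta$. Set
$$\nu_0=\frac{\delta_0+\xi^+}{1+\eta'},\qquad\nu_1=\frac{\delta_s+\xi^-}{1+\eta'},$$
where $\delta_z$ is the point mass at $z$. The first $m$ moments agree by construction. The higher moments differ by at most $s^l+2\eta T^l\le3\eta T^l$. $\square$

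### B.2 Contamination and packing

Fix a value of $W$. We bound the error averaged over $\sigma$, so the bounds can be averaged over $W$ at the end. Write $\Pr_Q$ for the law of the output when the records are i.i.d. from $Q$. Set
$$\eta=\frac d{100\,n\varepsilon},\qquad\text{so that}\qquad n\eta\varepsilon=\frac d{100},\qquad n\eta^2=\frac{d\Lambda}{10^4}.$$

**Lemma B.3.** If $Q=(1-\eta)P+\eta P'$, then for every event $E$,
$$e^{-d/100}\Pr\nolimits_P(E)\le\Pr\nolimits_Q(E)\le e^{d/50}\Pr\nolimits_P(E).$$

*Proof.* Draw the records from $P$, and replace each independently with probability $\eta$ by a draw from $P'$. The number $N$ of replacements is binomial and independent of the original records. By group privacy, the conditional probability of $E$ changes by a factor between $e^{-\varepsilon N}$ and $e^{\varepsilon N}$. Finally, $\mathbb Ee^{-\varepsilon N}\ge e^{-n\eta\varepsilon}$ and $\mathbb Ee^{\varepsilon N}\le e^{2n\eta\varepsilon}$. $\square$

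**Lemma B.4.** Let $0<s\le1$. Suppose that at least three quarters of all $\sigma$ satisfy
$$\Pr\nolimits_{P_{s\sigma}}(E)\ge\tfrac12\ \Longrightarrow\ \Pr\nolimits_{P_0}(E)\ge\tfrac14e^{-d/24}\qquad\text{for all events }E.\tag{11}$$
Then the error at $\theta=s\sigma$, averaged over $\sigma$, exceeds $s^2d/32$.

*Proof.* Suppose not, and let $E_\sigma=\{\|\hat\theta-s\sigma\|^2\le s^2d/4\}$. Two applications of Markov's inequality show that $\Pr_{P_{s\sigma}}(E_\sigma)\ge1/2$ for at least three quarters of all $\sigma$. By (11), $\mathbb E_\sigma\Pr_{P_0}(E_\sigma)\ge\frac18e^{-d/24}$.

On $E_\sigma$, the signs of $\hat\theta$ disagree with $\sigma$ in at most $d/4$ coordinates. Under $P_0$ the output is independent of $\sigma$, so Hoeffding's inequality gives $\mathbb E_\sigma\Pr_{P_0}(E_\sigma)\le e^{-d/8}$. The two bounds are incompatible for $d\ge25$. $\square$

### B.3 Proof of Theorem 4.4

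Take $m=\lceil L\rceil$ and $T=r_m/4$, and let $s,\nu_0,\nu_1$ be as in Lemma B.2. Let $\chi_i^2(\sigma)$ be the $\chi^2$-divergence of the law of $(R_i,Y_i)$ under $Q_{\nu_1,\sigma}$ from its law under $Q_{\nu_0,\sigma}$. Applying (9) for each value of $R_i$ and averaging,
$$\mathbb E_\sigma\chi_i^2(\sigma)\le2^{m+1}\cdot9\eta^2\cdot16^{-(m+1)}\le2\eta^28^{-m}\le2\eta^2/\Lambda .$$
By Markov's inequality, $\sum_i\chi_i^2(\sigma)\le8d/10^4$ for at least three quarters of all $\sigma$. Fix such a $\sigma$.

The pairs $(R_i,Y_i)$ are independent across clients. So the likelihood ratio of the server's whole view has second moment $\prod_i(1+\chi_i^2(\sigma))\le e^{8d/10^4}$. By Cauchy–Schwarz,
$$\Pr\nolimits_{Q_{\nu_0,\sigma}}(E)\ge e^{-8d/10^4}\,\Pr\nolimits_{Q_{\nu_1,\sigma}}(E)^2 .$$
If $\Pr_{P_{s\sigma}}(E)\ge1/2$, applying Lemma B.3 at both ends yields
$$\Pr\nolimits_{P_0}(E)\ge e^{-d/50}\,e^{-8d/10^4}\big(\tfrac12e^{-d/100}\big)^2\ge\tfrac14e^{-d/24}.$$
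By Lemma B.4, the error is at least
$$\frac{s^2d}{32}=\frac{\eta^2d}{1024\,m(b+m)}=\Omega\Big(\frac{d^3}{n^2\varepsilon^2L(b+L)}\Big).$$

It remains to prove the standard bound $\Omega(d^2/(n^2\varepsilon^2))$, which covers the case $K^2=d$. Take $s=\eta/\sqrt d$. By Pinsker's inequality, $P_{s\sigma}$ and $P_0$ are within total variation distance $\eta$. The two datasets can thus be coupled to differ in at most $4n\eta$ records with probability at least $3/4$. Group privacy gives
$$\Pr\nolimits_{P_0}(E)\ge e^{-d/25}\big(\Pr\nolimits_{P_{s\sigma}}(E)-\tfrac14\big).$$
So (11) holds for every $\sigma$, and the error is at least $\eta^2/32$. $\square$

### B.4 Proof of Theorem 4.6

We now contaminate only one of the two populations. Take
$$T=r_1\Lambda^{-1/4},\qquad s=\eta T,\qquad\nu_1=\delta_s,\qquad\nu_0=(1-\eta)\delta_0+\eta\delta_T .$$
The first moments agree, and the $l$th moments differ by at most $\eta T^l$. For each client and each value of its seed, (9) with $m=1$ bounds the expected $\chi^2$-divergence by $4\eta^2/\Lambda$.

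Let $\mathrm{KL}(\sigma)$ be the Kullback–Leibler divergence of the law of $(R^n,Y^n)$ under $P_{s\sigma}$ from its law under $Q_{\nu_0,\sigma}$. Given all the seeds, the messages are independent. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give $\mathbb E_\sigma\mathrm{KL}(\sigma)\le4d/10^4$. Hence $\mathrm{KL}(\sigma)\le16d/10^4$ for at least three quarters of all $\sigma$.

Fix such a $\sigma$, and suppose that $\Pr_{P_{s\sigma}}(E)\ge1/2$. By data processing,
$$\mathrm{KL}(\sigma)\ge\tfrac12\ln\frac1{\Pr_{Q_{\nu_0,\sigma}}(E)}-\ln2 .$$
Together with Lemma B.3, this gives $\Pr_{P_0}(E)\ge\frac14e^{-32d/10^4-d/50}\ge\frac14e^{-d/24}$. By Lemma B.4, the error is at least
$$\frac{s^2d}{32}=\frac{\eta^2d}{64(b+1)\sqrt\Lambda}.\qquad\square$$

## Appendix C: Proof of Theorem 5.1

### C.1 Upper bound

Partition $[d]$ into $b$ blocks $I_1,\dots,I_b$ of size at most $B=\lceil d/b\rceil$. Draw public uniform signs $\xi\in\{-1,1\}^d$, and put $M=\sqrt{2B\ln(800d/\alpha)}$. For each block $t$, the client sends an independent random sign with mean
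$$\mathrm{clip}\Big(\frac1M\sum_{j\in I_t}\xi_jx_j\Big).$$
Given $\xi$, the messages are i.i.d. from a product distribution on $\{-1,1\}^b$. Call its mean $\theta'$. If $\theta=0$, then $\theta'=0$ by symmetry.

Suppose that $\|\theta\|\ge\alpha$, and let $z_t=\sum_{j\in I_t}\xi_j\theta_j$. Then $\mathbb E\|z\|^2=\|\theta\|^2$ and $\mathbb E\|z\|^4\le3\|\theta\|^4$. By the Paley–Zygmund inequality, $\|z\|\ge\alpha/\sqrt2$ with probability at least $1/12$.

Hoeffding's inequality in $\xi$, applied for each fixed $x$, bounds the effect of clipping:
$$\mathbb E_\xi\|M\theta'-z\|_1\le2de^{-M^2/(2B)}\le\alpha/200 .$$
So $\|M\theta'-z\|\le\alpha/5$ except with probability $1/40$. With probability at least $1/18$, therefore,
$$\|\theta'\|\ge\alpha/(2M)=\tilde\Omega\big(\alpha\sqrt{b/d}\big).$$

Split the clients into $50$ groups with independent signs $\xi$. In each group, run the $\varepsilon$-DP tester of [10] in dimension $b$ with separation $\alpha/(2M)$. Reduce its error probability to $1/500$ by a majority vote over disjoint subgroups. Reject if any group rejects.

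Both error probabilities are below $1/3$. Each record enters one $\varepsilon$-DP test, so the scheme is $\varepsilon$-DP even if all client randomness is revealed. Substituting the dimension and separation into (4) gives (3).

### C.2 Lower bound

**The first term.** This term needs no privacy. For $b\le d$ and $a\le1$, testing $f=0$ against $\|f\|\ge a$ from $b$-bit messages about $N(f,I_d)$ samples requires $\Omega(d/(\sqrt b\,a^2))$ clients, even with unlimited shared randomness [13]. Taking coordinatewise signs maps $N(f,I_d)$ to $P_\theta$ with $\|\theta\|\ge\frac12\min\{1,\|f\|\}$, and maps $f=0$ to $\theta=0$. The bound therefore transfers with $a=2\alpha$.

**A bound on slopes.** Let $\varphi(x^n)$ be the probability of rejection, averaged over all randomness including $W$. Changing one record changes $\varphi$ by at most $e^\varepsilon-1+\delta\le3\varepsilon$. Set
$$m=\lceil\log_2(1/\varepsilon)\rceil,\qquad T=r_m/4,\qquad s=\alpha/\sqrt d .$$
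Then $m/T=\tilde O(\sqrt b)$. Since $r_m\ge1/(2\sqrt d)$ and $\alpha\le1/16$, we also have $s\le T/2$.

**Lemma C.1.** Fix $i$. Let the other records $X_{-i}$, a vector $w\in[0,1]^d$ and a sign vector $\tau$ be jointly distributed, independently of the scheme's randomness. Suppose that $\tau$ is uniform and independent of $w$. Define
$$G(\rho)=\mathbb E_{x_i\sim P_{\rho\,w\circ\tau}}\,\varphi(x_i,X_{-i}).$$
Then $\mathbb E|G'(\rho)|\le9m\varepsilon/T$ for $|\rho|\le T/2$.

*Proof.* Fix $w$, $W$ and the seeds. Consider the channel that maps $\omega\in\{-1,1\}^d$ to client $i$'s message on a record drawn from $P_{w\circ\omega}$. For a record drawn from $P_{\rho\,w\circ\tau}$, the message $y$ has probability $H_y(\rho,\tau)$.

Thus $G(\rho)$ is the average, over $W$ and the seeds, of $\sum_yg_yH_y(\rho,\tau)$. Here $g_y\in[0,1]$ is the conditional probability of rejection, which may depend on $X_{-i}$. Write $G(\rho)=\sum_lG_l\rho^l$. The channel is independent of $\tau$, so Cauchy–Schwarz and Lemma B.1 give
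$$\mathbb E|G_l|\le\mathbb E\sum_y|h_y^{=l}(\tau)|\le\mathbb E\sqrt{\Gamma_l}\le2^{m/2}r_m^{-l}.$$
Let $Z=\sum_{l>m}l\,|G_l|\,T^l$. Then
$$\mathbb EZ\le2^{m/2}\sum_{l>m}l\,4^{-l}=2^{m/2}\,4^{-m}\,\frac{3m+4}9\le2^{-m}\le\varepsilon .$$

By privacy, $|G(\rho)-G(0)|\le3\varepsilon$. Hence the polynomial $\sum_{l=1}^mG_l\rho^l$ is bounded by $3\varepsilon+Z$ on $[-T,T]$. The remaining terms of $G$ have derivative at most $Z/T$ in absolute value there. By (10),
$$|G'(\rho)|\le\frac{2m(3\varepsilon+Z)+Z}T .$$
Taking expectations proves the lemma. $\square$

Let $\Phi(t)$ be the probability of rejection when $\sigma$ is uniform and the records are i.i.d. from $P_{t\sigma}$. A valid test has $\Phi(s)-\Phi(0)\ge1/3$. By the chain rule, $\Phi'(t)$ is a sum of $n$ terms. The $i$th term is the derivative at $z=t$ of the rejection probability when client $i$ samples from $P_{z\sigma}$ and the others sample from $P_{t\sigma}$.

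**The third term.** Lemma C.1 with $w=(1,\dots,1)$ and $\tau=\sigma$ gives $\Phi'(t)\le9nm\varepsilon/T$ on $[0,s]$. Therefore
$$n\ge\frac T{27\,m\varepsilon s}=\tilde\Omega\Big(\frac{\sqrt d}{\sqrt b\,\alpha\varepsilon}\Big).\tag{12}$$

**The second term.** This term equals $(d/\alpha^2)^{1/3}\big(\sqrt d/(\sqrt b\,\alpha\varepsilon)\big)^{2/3}$. If $n\ge d/\alpha^2$, the bound follows from (12). So assume that $n<d/\alpha^2$, which gives $ns\le\sqrt n$.

Fix $t\in[0,s]$ and $i$. Given $X_{-i}$, the coordinates of $\sigma$ are independent, with means
$$\mu_j=\tanh\Big(\operatorname{artanh}(t)\sum_{i'\ne i}X_{i'j}\Big).$$
The conditional law of client $i$'s record is therefore $P_{z\mu}$.

The law of $X_{-i}$ is invariant under flipping a coordinate in all records at once. Hence $\mu=|\mu|\circ\tau$, where $|\mu|$ is taken coordinatewise and $\tau$ is uniform and independent of $|\mu|$. We use fair coins for $\tau_j$ when $\mu_j=0$.

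By Hoeffding's inequality, except with probability $1/(nd)$,
$$\max_j|\mu_j|\le\kappa:=\min\Big\{1,\ 2s\big(\sqrt n+\sqrt{2n\ln(2nd^2)}\big)\Big\}.$$
This event depends only on $|\mu|$. Conditionally on it, Lemma C.1 applies with $w=|\mu|/\kappa$, and the derivative in $z$ equals $\kappa G'(t\kappa)$. Outside the event, the derivative is at most $d$ by multilinearity. It follows that
$$\Phi'(t)\le9n\kappa m\varepsilon/T+1 .$$
Integrating over $[0,s]$ and using $s\le1/16$, we obtain
$$\frac14\le\frac{9\,sn\kappa m\varepsilon}T=\tilde O\Big(\frac{n^{3/2}\alpha^2\varepsilon\sqrt b}d\Big).$$
Solving for $n$ gives the second term of (3). $\square$
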